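# The Expansion and Spectrum of ReLU Transition Graphs at Random Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ReLU Transition Graph (RTG) of a network has a vertex for each activation region and an edge for each shared facet. Dhayalkar asserted that the RTG of a wide random network is an expander. We show that this is false and determine the true behavior. Fix any input dimension $d$ and any depth $L$, draw the parameters from a symmetric log-concave law, and let the width $m$ grow. With probability tending to one, the Cheeger constant has order exactly $1/m$. Each fixed eigenvalue of the normalized Laplacian, multiplied by $m^2$, converges to an eigenvalue of a deterministic elliptic operator on a hemisphere. For i.i.d. Gaussian parameters this operator is a multiple of the spherical Laplacian, and the spectral gap is asymptotic to $d\kappa_d/(Lm)^2$, where $\kappa_d>0$ depends only on $d$.

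## I. Introduction

A ReLU network cuts its input space into convex regions. The first layer does so with hyperplanes. Later layers use surfaces that bend wherever they meet an earlier one. The ReLU Transition Graph [1], [2] records which regions are neighbors.

The central structural claim of [1, Lemma IV.1] is that, at fixed depth and i.i.d. continuous initialization, this graph has Cheeger constant $h=\Omega(1)$ as the width grows. The same paper proposes a generalization bound proportional to $1/\lambda_2$, the inverse spectral gap. The argument for expansion treats the realized activation patterns as a random subset of the hypercube. These patterns are in fact tied to a $d$-dimensional geometry, and we show that this geometry determines both $h$ and $\lambda_2$.

**Contributions.** Let $G_m$ be the RTG of a random network with $L$ hidden layers of width $m$. The following hold for all fixed $d,L\ge1$ and every symmetric log-concave parameter law, including the Gaussian, uniform and truncated Gaussian laws.

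- **Expansion (Theorem IV.3).** With probability tending to one,
$$c/m\le h(G_m)\le C/m .$$
- **Spectrum (Theorem IV.7).** For every $k$, we have $m^2\lambda_k(G_m)\to\mu_k$ in probability. Here $0=\mu_1<\mu_2\le\cdots$ are the Neumann eigenvalues of a deterministic elliptic operator.
- **Depth versus width (Corollary IV.8).** For i.i.d. Gaussian parameters and $n=Lm$ neurons, the numbers $n^2\lambda_k$ converge to the list $\kappa_d\,j(j+d-1)$, $j\ge0$, with multiplicities $\binom{j+d-1}{d-1}$.

## II. Related Work

*a) Region graphs of deep networks.* Gaines and Bi [3] prove that a generic RTG has average degree at most $2d$ and diameter $O(m^L)$. Bosca et al. [4] use its Laplacian to study classifiers. Hanin and Rolnick [5] bound the expected density of regions at initialization. These works do not determine the expansion or the spectral gap.

*b) One hidden layer.* For $L=1$ the RTG is the chamber graph of a hyperplane arrangement. The closest earlier result is due to Marc [6]. He proves edge-isoperimetric inequalities for arbitrary sets of chambers in general position when $d=2,3$, and an $O(m^2\log m)$ mixing bound when $d=3$. His results need no randomness. Ours concern random networks, cover every dimension and depth, and give the limits of the eigenvalues. Poisson limits for cells cut out by uniformly random great spheres appear in [7].

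*c) Homogenization.* Our spectral argument adapts established methods. Subadditive cell problems are due to Dal Maso and Modica [8], and their pairing with a dual problem is developed in [9]. Compactness under moment conditions is used for random conductances in [10], [11]. Faggionato [12] treats stationary random graphs. An RTG is not stationary, so we work from a local limit and asymptotic independence at pairs of points.

*d) Our contributions in context.* The new steps are the control of bent surfaces through all layers, the passage from their local limit to the global spectrum, and an isoperimetric argument with no logarithmic loss. The last uses the classical duality between arrangements and zonotopes [13] and the approximation of a ball by a random zonotope [14].

## III. Preliminaries and Definitions

Constants $c,C>0$ may change from line to line and never depend on $m$. We write w.h.p. for "with probability tending to one."

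**Definition III.1 (Random ReLU Network).** Identify an input $\xi\in\mathbb R^d$ with the point $(\xi,1)/|(\xi,1)|$ of the open hemisphere $\mathbb H=\{x\in S^d:x_{d+1}>0\}$. Let $\sigma(t)=\max(t,0)$ and $\phi_0(x)=x$. For $\ell\le L$ and $i\le m$, put
$$z_{\ell,i}=w_{\ell,i}\cdot\phi_{\ell-1},\qquad \phi_\ell=\Big(\sqrt{2/m}\,\big(\sigma(z_{\ell,i})\big)_{i\le m},\ \beta_\ell x_{d+1}\Big).$$
All entries of the $w_{\ell,i}$ are independent, with a fixed symmetric log-concave law of variance one. The bias scales $\beta_\ell\ge0$ may depend on $m$ and have finite limits.

By positive homogeneity of $\sigma$, a network whose weights and biases are all i.i.d. has the same regions as one with $\beta_\ell\to0$. Weights of variance $2/\text{fan-in}$ and biases of fixed positive variance give constant $\beta_\ell$, after rescaling the input.

**Definition III.2 (ReLU Transition Graph).** A *cell* is the closure of a full-dimensional set on which the activation pattern is constant. Cells are convex and polyhedral. They are the vertices of $G_m=(V,E)$, and two cells $R,R'$ are adjacent when the *facet* $F=R\cap R'$ has dimension $d-1$. With $\partial S$ the set of edges leaving $S$, put
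$$h(G_m)=\min_{0<|S|\le|V|/2}|\partial S|/|S|.$$

Orient each facet by a unit normal $\nu_F$ from $R$ to $R'$, and let $|F|$ be its area. For $u:V\to\mathbb R$, let $U$ be the corresponding piecewise constant function, and set
$$\nabla_Fu=u(R')-u(R),\quad \mathcal E(u)=m^{2-d}\sum_F(\nabla_Fu)^2,\quad \|u\|_m^2=m^{-d}\sum_R\deg(R)u(R)^2 .$$
If $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of the normalized Laplacian, then $m^2\lambda_k$ is the $k$th min–max value of $\mathcal E(u)/\|u\|_m^2$.

We use the same notation for any tessellation by convex polyhedral cells of a domain $M$, which is either $\mathbb H$ or the open unit ball of $\mathbb R^d$. Balls $B(y,s)$ are open and intersected with $M$. The cells meeting an open convex set are connected through facets meeting that set, as one sees by following a generic segment.

Let $x_R$ be the centroid of $R$, projected to the sphere when $M=\mathbb H$. Let $X(y)$ be the number of cells meeting $B(y,2/m)$ plus $m$ times their largest diameter, and let $X_*=\sup_yX(y)$. Let $D_F$ be $1$ plus $m$ times the larger diameter of the two cells at $F$.

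**Definition III.3 (Poisson Tessellation).** A *Poisson tessellation* of $\mathbb R^d$ is generated by a Poisson process of hyperplanes $\{\nu\cdot x=t\}$ with intensity $a(\nu)\,d\nu\,dt$, where $c\le a\le C$. It is stationary. Almost surely its hyperplanes are in general position and its cells are bounded [15]. We write $\langle b_F\rangle$ for the expected sum, per unit volume, of a translation-invariant facet quantity $b_F$.

**Definition III.4 (Regular Sequence).** The *blow-up* at $y$ is the tessellation seen in the coordinate $v$, where $x=y+v/m$. On $\mathbb H$ we take $v\in y^\perp$ and project $x$ to the sphere. Blow-ups *converge* to a tessellation $P$ if each cell $R$ of $P$ is the Hausdorff limit of cells $R_m$ such that:

- each compact set is eventually covered by those $R_m$ for which $R$ meets it;
- $R_m,R_m'$ are eventually adjacent exactly when $R,R'$ are, and then their facets converge.

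A sequence of random tessellations of $M$ is *regular* if it has the following two properties.

- **(R1)** There are events $\Omega_m$ holding w.h.p. such that $\sup_{m,y}\mathbb E[X(y)^q;\Omega_m]<\infty$ for every $q$.
- **(R2)** There are Poisson tessellations $P_y$, with $c,C$ uniform in $y$, such that the blow-ups at any two distinct points $y,y'$ converge in law to independent copies of $P_y,P_{y'}$. That is, every subsequence has a further subsequence and a coupling with almost sure convergence.

We use three known facts.

**(F1)** Linear images of log-concave laws are log-concave. A centered log-concave density $p$ on $\mathbb R^k$ with identity covariance satisfies $c_k\mathbf 1_{|x|\le c_k}\le p(x)\le C_ke^{-c_k|x|}$ [16], [17]. Integrating a planar marginal over a wedge, as in [17], gives for a weight vector $w$
$$\mathbb P\big(|w\cdot a|\le\varepsilon|w\cdot a'|\big)\le C\varepsilon|a'|/|a|.\tag{1}$$

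**(F2)** If log-concave densities $p^{(m)}$ converge in law to a continuous density $p$, then $\sup_x e^{c|x|}|p^{(m)}(x)-p(x)|\to0$ for some $c>0$ [18, Proposition 2].

**(F3)** The weight matrix of each layer has operator norm at most $C\sqrt m$ w.h.p. [19].

## IV. Theoretical Framework

### A. Local structure

**Lemma IV.1 (Random Networks Are Locally Poisson).** *The tessellations of $\mathbb H$ from Definition III.1 form a regular sequence. So do the restrictions to the unit ball of $P/m$, for a Poisson tessellation $P$, with $P_y=P$.*

For the second sequence, centroids and diameters always refer to the cells before restriction.

*Proof.* **Step 1: the features do not degenerate.** By (F3), all Jacobians of all $\phi_\ell$ have norm at most $C$ w.h.p. Given the earlier layers, (F1) shows that each neuron satisfies $z_{\ell,i}(y)\ge c|\phi_{\ell-1}(y)|$ with probability at least $c$. Hence $|\phi_\ell(y)|\ge c$ w.h.p., by induction and the law of large numbers. A finite net and the Lipschitz bound extend this to all $y$. Let $\Omega_m^\ell$ be the event that these bounds hold through layer $\ell$, and put $\Omega_m=\Omega_m^L$.

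For fixed $y\ne y'$ we also have, w.h.p.,
$$\operatorname{dist}\big(\phi_\ell(y),\mathbb R\phi_\ell(y')\big)\ge c(y,y')>0.\tag{2}$$
This is clear for $\ell=0$. If it holds for $\ell-1$, the conditional covariance of $(z_{\ell,i}(y),z_{\ell,i}(y'))$ is bounded above and below. By (F1), w.h.p. a fixed positive fraction of the neurons then have $z_{\ell,i}(y)\ge c(y,y')$ and $z_{\ell,i}(y')\le0$. These coordinates give (2) for $\ell$.

**Step 2: moments.** Fix $T$. Let $N_\ell$ count the cells of the first $\ell$ layers that meet $B=B(y,T/m)$, with $N_0=1$. Let $K_\ell$ count the neurons of layer $\ell$ that vanish somewhere in $B$. Each neuron is linear on each earlier cell, so
$$N_{\ell+1}\le N_\ell(1+K_{\ell+1})^d.$$

If $w\cdot\phi_\ell$ vanishes in $B$, then $|w\cdot\phi_\ell(y)|\le(T/m)|J^{\top}w|$ for one of the $N_\ell$ Jacobians $J$ of $\phi_\ell$ on $B$. Apply (1) to each column of each $J$. On $\Omega_m^\ell$, the conditional probability of vanishing is at most $C_TN_\ell/m$. The neurons are conditionally independent, so the conditional $q$th moment of $K_{\ell+1}$ is at most $C_{q,T}N_\ell^q$. By induction, all moments of $K_\ell$ and $N_\ell$ on $\Omega_m$ are bounded uniformly in $y$ and $m$.

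For diameters the first layer suffices. By (F1), the unit normals $\theta_i=w_{1,i}/|w_{1,i}|$ have a density $p_0$ on $S^d$ with $c\le p_0\le C$. Take a $1/4$-net of unit vectors $e\in y^\perp$, and let $16\le s\le m/10$. With probability at least $1-Ce^{-cs}$, each $e$ has an index $i$ with
$$|\theta_i-e|\le1/4,\qquad -s/2\le m\,\theta_i\cdot y\le-s/4 .$$
The function $m\theta_i\cdot y+\theta_i\cdot v$ is negative for $|v|\le3$. It is positive when $|v|=s$ and $|v/s-e|\le1/4$. So no cell meeting $B(y,2/m)$ reaches $|v|=s$. All diameters are at most $\pi$, and (R1) follows.

**Step 3: bending is locally negligible.** Let $J_\ell$ be the Jacobian of $\phi_\ell$ at $y$, which exists almost surely on $\Omega_m$. Put $\Gamma_{\ell,i}=J_{\ell-1}^\top w_{\ell,i}$, so that $z_{\ell,i}(y)=\Gamma_{\ell,i}\cdot y$. By (F1), $\max_i|\Gamma_{\ell,i}|=O_{\mathbb P}(\log m)$.

Let $\Delta_\ell$ be the largest value of $\|J-J_\ell\|$ over the Jacobians $J$ of $\phi_\ell$ on $B$. Only $K_\ell$ neurons of layer $\ell$ can change state in $B$, so
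$$\Delta_\ell\le C\Delta_{\ell-1}+\sqrt{2K_\ell/m}\,\max_i|\Gamma_{\ell,i}| .$$
Thus $\Delta_\ell=O_{\mathbb P}(m^{-1/2}\log m)$. Condition on these layers and apply (F1), with a union bound over the $N_\ell$ Jacobians and the $m$ neurons of the next layer. The gradient of every neuron differs on $B$ from its value at $y$ by $O_{\mathbb P}(m^{-1/2}\log^2m)$, uniformly over the neurons.

**Step 4: Poisson limit.** The rows of $J_\ell$ are $\sqrt{2/m}\,\mathbf 1_{\Gamma_{\ell,i}\cdot y>0}\Gamma_{\ell,i}^\top$ and $\beta_\ell e_{d+1}^\top$. By symmetry, the conditional mean of $2\cdot\mathbf 1_{\Gamma\cdot y>0}\Gamma\Gamma^\top$ is $J_{\ell-1}^\top J_{\ell-1}$. Chebyshev's inequality and induction give
$$J_\ell^\top J_\ell\to\Sigma_\ell=I+(\beta_1^2+\dots+\beta_\ell^2)\,e_{d+1}e_{d+1}^\top$$
in probability, where the $\beta$'s now denote their limits.

The first $m$ rows tend to zero uniformly. By Lindeberg's theorem, the conditional law of $\Gamma_{\ell+1,i}$ converges in probability to that of $N(0,\Sigma_{\ell-1})+\beta_\ell b\,e_{d+1}$, where $b$ is an independent weight. Call its density $p_{\ell+1}$. By (F2) the densities converge too, with an exponential majorant. Let $p_1$ be the density of $w_{1,i}$. It is continuous off the boundary of its convex support, hence at almost every point of $y^\perp$.

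Mark each neuron by $(s,a)$, where $s=m\Gamma\cdot y$ and $a$ is the projection of $\Gamma$ to $y^\perp$. If $p^{(m)}_\ell$ is the conditional density of $\Gamma_{\ell,i}$, the marks of layer $\ell$ have conditional intensity $p^{(m)}_\ell(a+sy/m)$. This converges to $p_\ell(a)$ in $L^1$ on the window $|s|\le T(1+|a|)$.

By (2) and (F1), a given neuron lies in the windows of both $y$ and $y'$ with conditional probability $O(m^{-2}\log^2m)$. The Poisson limit of the multinomial law therefore gives independent Poisson processes of marks at $y$ and $y'$. The limit law does not depend on the earlier layers, so the layers are asymptotically independent as well.

Let $P_y$ be generated by the hyperplanes $\{s+a\cdot v=0\}$, where $(s,a)\in\mathbb R\times y^\perp$ has intensity
$$\sum_{\ell=1}^Lp_\ell(a)\,ds\,da.\tag{3}$$
By (F1), this is a Poisson tessellation with constants uniform in $y$.

**Step 5: convergence of cells.** Along a subsequence, use Skorokhod's representation so that, almost surely and for every integer $T$, the marks in the windows converge and the errors of Step 3 vanish. Neurons outside the window eventually have no zero in $|v|\le T$. For the finitely many others, $mz(y+v/m)$ and its gradient converge uniformly to $s+a\cdot v$ and $a$.

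Given a cell $R$ of $P_y$, take a window containing it well inside, and let $R_m$ be the cell with the same signs. Every compact subset of the interior of $R$ eventually lies in $R_m$. Limit points of $R_m$ in the window satisfy the weak inequalities defining $R$. Convexity now gives $R_m\to R$.

In general position, every feasible system of these weak inequalities defines a full-dimensional cell. So no other sign pattern persists on a compact set.

Near a relative interior point of a facet $R\cap R'$, exactly one neuron changes sign. Hence $R_m,R_m'$ share a facet, which converges to $R\cap R'$. If $R,R'$ differ in two signs, then $R_m\cap R_m'$ lies in two hyperplanes with distinct limits, so it is not a facet. This proves (R2).

For $P/m$, the number of hyperplanes meeting $B(y,2/m)$ is Poisson with bounded mean. The diameter argument of Step 2 applies for all $s\ge16$. This gives (R1). The expected number of hyperplanes meeting two balls of fixed radius tends to zero as the balls move apart, which gives (R2). ∎

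*Interpretation.* At scale $1/m$, a neuron of any layer looks like a flat random hyperplane. The layers contribute additively through (3).

**Lemma IV.2 (Spatial Averages).** *The following hold in a regular sequence.*

*(a) Suppose $Y_m(y)$ has uniformly bounded moments on $\Omega_m$, and $(Y_m(y),Y_m(y'))$ converges in law to an independent pair $(Y(y),Y(y'))$ whenever $y\ne y'$. Then $\int_M Y_mg\to\int_M g\,\mathbb EY$ in probability for every bounded $g$.*

*(b) For each $q$, $\int_MX^q$ converges in probability to a finite constant. For each $\varepsilon>0$, $X_*\le m^\varepsilon$ w.h.p.*

*(c) If $A^+$ is the $1/m$-neighborhood of $A$ in $M$, then*
$$\#\{R\text{ meeting }A\}\le Cm^d\int_{A^+}X,\qquad \sum_{F\text{ meeting }A}D_F^q\le Cm^d\int_{A^+}X^{q+2}.$$

*Proof.* For (a), uniform integrability and dominated convergence show that the mean of $\mathbf 1_{\Omega_m}\int Y_mg$ tends to the stated limit and its variance tends to zero.

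We apply (a) only to quantities that vary continuously with the cells near $y$, once we fix their adjacencies and which cells and facets meet, or lie in, a prescribed ball. By stationarity, almost surely no cell or facet of $P_y$ has its nearest or farthest point at exactly the prescribed radius. So (R2) supplies the convergence in law.

In particular (a) applies to $X^q$. Cover $M$ by $O(m^d)$ balls of radius $2/m$ with bounded overlap. Then $X_*$ is at most $C$ times the largest value of $X$ at their centers, and Markov's inequality finishes (b).

For (c), each cell or facet meeting $A$ meets $B(y,1/m)$ for a set of $y\in A^+$ of volume at least $cm^{-d}$. At most $X(y)$ cells and $X(y)^2$ facets meet that ball, and these facets have $D_F\le X(y)$. ∎

Given $u$, let $\omega(y)$ be its oscillation over the cells meeting $B(y,2/m)$. Let $\bar u(y)$ be the average of $U$ over $M$ with weight $(1-m\operatorname{dist}(\cdot,y))_+$. Then
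$$|\nabla\bar u|\le Cm\,\omega,\qquad|\bar u(y)-u(R)|\le\omega(y)\quad\text{if $R$ meets }B(y,2/m).\tag{4}$$

### B. Expansion

**Theorem IV.3 (Exact Order of Expansion).** *For the network of Definition III.1 there are constants $c,C>0$ such that $c/m\le h(G_m)\le C/m$ w.h.p.*

*Proof.* Work on the event that $\int X^{d+3}\le C$ and $X_*^{d+2}\le m^{1/10}$.

**Upper bound.** For $|t|\le1/2$, let $S_t=\{R:x_R\cdot e_1<t\}$. Both $S_t$ and its complement cover volume at least $c$. Since $\sum_R\operatorname{vol}(R)^2\le Cm^{-d}\int X^d$, Cauchy–Schwarz shows that both contain at least $cm^d$ cells. Also
$$\int_{-1/2}^{1/2}|\partial S_t|\,dt\le\frac2m\sum_FD_F\le Cm^{d-1}.$$
Some $t$ therefore gives $h\le C/m$.

**Lower bound.** If $d=1$, the graph is a path with $O(m)$ vertices. So let $d\ge2$. We show that for every nontrivial partition $V=S_1\sqcup S_2$ with $k$ crossing edges, one part has at most $Cmk$ cells.

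*Step 1: a zonotope.* With $\theta_i$ and $p_0$ as in Lemma IV.1, put
$$Z=\sum_{i=1}^m[-t_i\theta_i,t_i\theta_i],\qquad t_i=\Big(m\,p_0(\theta_i)\int_{S^d}|\theta\cdot e_1|\,d\theta\Big)^{-1}\le\frac Cm .$$
Its support function $\sum_it_i|\theta_i\cdot x|$ is $C$-Lipschitz and has mean $1$ on $S^d$. By Hoeffding's inequality on a $1/m$-net, w.h.p. $Z$ lies between the balls of radii $1\pm m^{-2/5}$ about the origin.

For $y\in S^d$, let $z(y)$ be the point of $\partial Z$ in direction $y$. Let $\mathcal N(y)$ be the set of outer unit normals of $Z$ at $z(y)$. It is nonempty and connected, and the map $\mathcal N$ has closed graph. Each $x\in\mathcal N(y)$ satisfies $x\cdot y\ge1-2m^{-2/5}$, so it lies within distance $\delta=3m^{-1/5}$ of $y$.

For a cell $R$ with first-layer signs $s_i$, put $z_R=\sum_is_it_i\theta_i$. If $x\in R$, then $z_R$ lies in the face of $Z$ with normal $x$. Almost surely no $x$ is orthogonal to more than $d$ of the $\theta_i$, so this face has diameter at most $C/m$. Consequently each cell $R$ has an open spherical ball $B_R$ of radius $C/m$ such that
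$$\mathcal N(y)\cap R\ne\emptyset\quad\Longrightarrow\quad y\in B_R.\tag{5}$$
This radius does not depend on the size of $R$.

*Step 2: isoperimetry.* Let $M'$ be the cap of points of $\mathbb H$ farther than $\delta$ from the equator. Let $H_j$ be the set of $y\in M'$ for which $\mathcal N(y)$ meets a cell of $S_j$. These two sets are relatively closed and cover $M'$.

If $y\in H_1\cap H_2$, connectedness gives a point of $\mathcal N(y)$ lying in cells of both parts. The cells containing that point are connected through facets containing it, so it lies on a crossing facet. By (5), $H_1\cap H_2$ is contained in a union $K$ of at most $k$ balls $B_R$.

The boundary of $H_1\cup K$ inside $M'$ therefore lies in $\partial K$, and has area at most $Cb$, where $b=km^{1-d}$. By the relative isoperimetric inequality in $M'$, either $H_1\cup K$ or its complement has volume at most $Cb^{d/(d-1)}$ there. Since $k\ge1$, we also have $\operatorname{vol}K\le Ckm^{-d}\le Cb^{d/(d-1)}$. After exchanging the parts if necessary,
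$$\operatorname{vol}H_1\le Cb^{d/(d-1)}.\tag{6}$$

*Step 3: from volume to cardinality.* Take a maximal $\delta$-separated set $\{y_j\}\subset\mathbb H$. The balls $B(y_j,6\delta)$ have bounded overlap, and $Q_j=B(y_j,3\delta)$ satisfies $\operatorname{vol}(Q_j\cap M')\ge c\delta^d$. Call $j$ *heavy* if $H_1$ fills at least half of $Q_j\cap M'$.

The union $W$ of the balls $B(y_j,4\delta)$ over heavy $j$ has volume at most $C\operatorname{vol}H_1$. By Lemma IV.2(c), Hölder's inequality and (6), the number of cells meeting a heavy $Q_j$ is at most
$$Cm^d\int_WX\le Cm^d(\operatorname{vol}W)^{1-1/d}\le Cmk .$$

Now suppose $j$ is not heavy. Let $\mathcal C$ be the set of cells meeting $B(y_j,4\delta)$, so $|\mathcal C|\le CX_*(m\delta)^d$. Since $\operatorname{vol}(H_2\cap Q_j)\ge c\delta^d$, (5) gives $|\mathcal C\cap S_2|\ge c(m\delta)^d$. Hence
$$|\mathcal C\cap S_1|\le CX_*\min\big(|\mathcal C\cap S_1|,|\mathcal C\cap S_2|\big).\tag{7}$$

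Let $u=\mathbf 1_{S_1}$, and let $k_j$ count the crossing facets meeting $B(y_j,6\delta)$. On the convex set $Q=B(y_j,5\delta)$, the function $\omega$ vanishes except within $2/m$ of these facets. Thus $\int_Q\omega\le Ck_j(X_*/m)^d$. By (4) and the $L^1$ Poincaré inequality on $Q$, some constant $a$ satisfies $\int_Q|\bar u-a|\le C\delta m\int_Q\omega$. Counting as in Lemma IV.2(c),
$$\sum_{R\in\mathcal C}|u(R)-a|\le Cm^dX_*\int_Q\big(|\bar u-a|+\omega\big)\le C\delta mX_*^{d+1}k_j .$$
The left side is at least the minimum in (7). So $|\mathcal C\cap S_1|\le C\delta X_*^{d+2}mk_j\le Cmk_j$.

Every facet has diameter less than $\delta$, so $\sum_jk_j\le Ck$. The $Q_j$ cover $\mathbb H$, and we conclude that $|S_1|\le Cmk$. ∎

*Interpretation.* The RTG expands like a $d$-dimensional grid of side $m$. In particular, [1, Lemma IV.1] fails in every dimension and at every depth.

### C. Spectrum

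Convergence in probability may be checked along subsequences. Below we therefore pass to a subsequence on which countably many given limits in probability hold almost surely, and fix a realization. Test functions and vector fields range over countable dense sets. In particular, every $\int X^q$ is bounded and $X_*=m^{o(1)}$.

Let $\rho(y)=\langle1\rangle$ be the number of facets of $P_y$ per unit volume.

**Lemma IV.4 (Compactness).** *In a regular sequence, suppose $\mathcal E(u_m)$ and $\int U_m$ are bounded. Along a subsequence there is a function $f$ such that*
$$\int X^k\big(|\bar u_m-f|^2+\omega^2\big)\to0\quad\text{for every }k.\tag{8}$$
*Moreover $U_m\to f$ in $L^2$, and $\|u_m\|_m^2\to2\int\rho f^2$.*

*Proof.* Put $I(y)=m^2\sum D_F^{-d}(\nabla_Fu_m)^2$, summed over the facets meeting $B(y,2/m)$. Then $\int I\le C\mathcal E(u_m)$. Connectedness and Cauchy–Schwarz give $(m\omega)^2\le X^{d+2}I$. Hence
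$$\int X^k\omega^2\le Cm^{-2}X_*^{k+d+2}\to0 .$$
By Hölder's inequality, $m\omega$ is bounded in $L^p$ for every $p<2$. By (4) and the Poincaré inequality, $\bar u_m$ is bounded in $W^{1,p}$. For $p$ close to $2$, the Rellich–Kondrachov theorem gives a subsequence converging in $L^q$ for some $q>2$. Hölder's inequality yields (8), and (4) gives $U_m\to f$.

Let $\tau_F$ be $m^{-d}$ times the uniform probability density on $F^+$, and let $\rho_m=\sum_F\tau_F\le CX^2$. By Campbell's formula, the local limit of $\rho_m(y)$ has mean $\rho(y)$. So Lemma IV.2 gives $\rho_m\to\rho$ weakly in every $L^s$ with $1<s<\infty$. Finally,
$$\|u_m\|_m^2=\int\sum_{F=R\cap R'}\tau_F\,\big(u_m(R)^2+u_m(R')^2\big).$$
By (4) and (8), this equals $2\int\rho_mf^2+o(1)$, which tends to $2\int\rho f^2$. ∎

The proof of (8) also applies on a smaller concentric ball, using only the energy of the facets that meet it.

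We now define two local variational problems. For open $O\subset M$, write $F\Subset O$ or $R\Subset O$ if the closure, in $S^d$ or $\mathbb R^d$, lies in $O$. Let $g$ be a tangent vector field and $f$ a function, both smooth up to the boundary of $M$. Put $j_F(g)=m^{d-1}\int_Fg\cdot\nu_F$ and $\hat f(R)=mf(x_R)$, and define
$$\Psi(O;g)=\max_v\sum_{F\Subset O}\big(2j_F(g)\nabla_Fv-(\nabla_Fv)^2\big),\qquad \Lambda(O;f)=\min_\eta\sum_{F\Subset O}\big(\nabla_F(\hat f+\eta)\big)^2 .$$
Here $v$ is any function on cells, while $\eta$ is supported on the cells $R\Subset O$. The minimizer $\eta$ is unique and linear in $f$.

Each quantity lies between $0$ and $\sum_{F\Subset O}c_F^2$, where $c_F=j_F(g)$ for $\Psi$ and $c_F=\nabla_F\hat f$ for $\Lambda$. In both cases $|c_F|\le CD_F^d$. For compactly supported $g$, the divergence theorem gives
$$m^{-d}\sum_Fj_F(g)\,\nabla_F(mu)=-\int U\operatorname{div}g.\tag{9}$$

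For a Poisson tessellation $P$, let $\Psi_T(P;\xi)$ and $\Lambda_T(P;\zeta)$ be these quantities with $m=1$, $O$ the ball of radius $T$, $g\equiv\xi$ and $f(x)=\zeta\cdot x$. They are quadratic forms in $\xi$ and $\zeta$. Let $b_T$ be the volume of that ball.

**Lemma IV.5 (From Local to Global Energy).** *In a regular sequence, for each integer $T\ge1$,*
$$m^{-d}\Psi(M;g)\le b_T^{-1}\int_M\mathbb E\Psi_T(P_y;g(y))\,dy+C/T+o_{\mathbb P}(1).\tag{10}$$
*There is also a linear map $f\mapsto u_m^f$ such that $U^f_m\to f$ uniformly in probability and*
$$\mathcal E(u_m^f)\le b_T^{-1}\int_M\mathbb E\Lambda_T(P_y;\nabla f(y))\,dy+C/T+o_{\mathbb P}(1).\tag{11}$$
*The constant $C$ does not depend on $T$. It depends on $g$ and $f$ only through bounds on $|g|$ and $|\nabla f|$.*

*Proof.* Put $B_y=B(y,T/m)$ and
$$\alpha_F=m^db_T^{-1}\operatorname{vol}\{y\in M:F\Subset B_y\}\le1 .$$
Suppose $F$ has a point farther than $T/m$ from $\partial M$, and $D_F<T$. Then this set of $y$ contains a full ball of radius $(T-D_F)/m$. So $1-\alpha_F\le CD_F/T$ for large $m$, and this bound is trivial if $D_F\ge T$. The remaining facets lie in a boundary layer of vanishing volume. Lemma IV.2 therefore gives
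$$m^{-d}\sum_F(1-\alpha_F)c_F^2\le C/T+o_{\mathbb P}(1).$$

Split each summand of $\Psi(M;g)$ into parts of weights $\alpha_F$ and $1-\alpha_F$. Using $2jx-x^2\le j^2$ on the second part, we get
$$\Psi(M;g)\le m^db_T^{-1}\int_M\Psi(B_y;g)\,dy+\sum_F(1-\alpha_F)j_F^2 .$$
Lemma IV.2(a) now gives (10). Its moment hypothesis follows from Lemma IV.2(c) and (R1).

Next let $\eta_y$ be the minimizer for $\Lambda(B_y;f)$. Put $\eta=m^db_T^{-1}\int_M\eta_y\,dy$ and $u_m^f=(\hat f+\eta)/m$. Since $\nabla_F\eta_y=0$ unless $F\Subset B_y$, Jensen's inequality gives
$$\sum_F\big(\nabla_F(\hat f+\eta)\big)^2\le m^db_T^{-1}\int_M\Lambda(B_y;f)\,dy+\sum_F(1-\alpha_F)(\nabla_F\hat f)^2 ,$$
and (11) follows in the same way.

At most $C_TX_*^2$ facets satisfy $F\Subset B_y$, and by minimality $\nabla\eta_y$ has at most twice the $\ell^2$ norm of $\nabla\hat f$ on them. Summing along a path to a cell where $\eta_y$ vanishes gives $|\eta_y|\le C_TX_*^3$. Also $\eta_y(R)=0$ unless $y$ is within $T/m$ of $x_R$. Hence $|\eta|/m\le C_TX_*^3/m\to0$, which proves uniform convergence. ∎

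**Lemma IV.6 (Effective Resistivity).** *Each Poisson tessellation $P$ has a symmetric matrix $r$ such that*
$$\lim_{T\to\infty}\frac{\mathbb E\Psi_T(P;\xi)}{b_T}=\xi\cdot r\xi,\qquad\limsup_{T\to\infty}\frac{\mathbb E\Lambda_T(P;\zeta)}{b_T}\le\zeta\cdot r^{-1}\zeta,\tag{12}$$
*and*
$$\frac{\langle|F|(\nu_F\cdot\xi)^2\rangle^2}{\langle(\nu_F\cdot\xi)^2\rangle}\le\xi\cdot r\xi\le\langle|F|^2(\nu_F\cdot\xi)^2\rangle.\tag{13}$$
*The eigenvalues of $r$ and the facet density $\rho$ lie in $[c,C]$. In every regular sequence, with $r(y)$ the matrix of $P_y$,*
$$m^{-d}\Psi(M;g)\le\int_Mg\cdot rg+o_{\mathbb P}(1).\tag{14}$$

*Proof.* **Existence of $r$.** Use the regular sequence $P/m$, for which $\Psi(M;\xi)=\Psi_m(P;\xi)$. By Lemma IV.2(c), the variables $\Psi_m/b_m$ and $\Lambda_m/b_m$ are bounded in $L^2$, uniformly over the tessellations considered.

Write $\psi_T=\mathbb E\Psi_T/b_T$. Then (10) reads
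$$\Psi_m/b_m\le\psi_T+C/T+o_{\mathbb P}(1).$$
So $\limsup_m\psi_m\le\psi_T+C/T$ for every $T$, and $\psi_T$ converges to a quadratic form $\xi\cdot r\xi$. The same inequality shows that the positive part of $\Psi_m/b_m-\xi\cdot r\xi$ tends to zero in $L^1$. The mean of this difference also tends to zero, so
$$\Psi_m/b_m\to\xi\cdot r\xi\quad\text{in }L^1.\tag{15}$$
For an arbitrary regular sequence, letting $T\to\infty$ in (10) gives (14) by dominated convergence.

**Bounds.** The upper bound in (13) follows from $\Psi_T\le\sum j_F^2$. For the lower bound, take $v$ to be a sum of step functions, one for each hyperplane meeting the ball, with $\nabla_Fv=s\,\nu_F\cdot\xi$. Take expectations, let $T\to\infty$, and optimize over $s$.

The moment bounds give $\rho\le C$ and $\langle|F|^2\rangle\le C$. The lower bound on the hyperplane intensity gives $\langle|F|(\nu_F\cdot\xi)^2\rangle\ge c|\xi|^2$. Together with $\rho\ge\langle|F|\rangle^2/\langle|F|^2\rangle$, this bounds $r$ and $\rho$ on both sides.

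**The bound on $\Lambda_T$.** Return to $P/m$. Let $\xi=r^{-1}\zeta$, and let $v=mu$ be a maximizer for $\Psi(M;\xi)$. Then $\sum_{F\Subset M}(\nabla_Fv)^2=\Psi(M;\xi)$. For compactly supported $g$, rational $s$ and large $m$,
$$\Psi(M;\xi)+2s\sum_Fj_F(g)\nabla_Fv\le\Psi(M;\xi+sg).$$
Divide by $m^d$ and apply (9), (14) and (15). Letting $s\to0$ from both sides gives
$$-\int U\operatorname{div}g\to\int g\cdot r\xi=\int g\cdot\zeta .$$

Fix $a<1$ and normalize $U$ to have mean zero on $B(0,a)$. For large $m$, every facet meeting this ball satisfies $F\Subset M$. So Lemma IV.4 applies there, and every subsequential limit has gradient $\zeta$ and mean zero. Thus (8) holds on $B(0,a)$ with $f(x)=\zeta\cdot x$.

Choose a smooth $\chi$ with $0\le\chi\le1$, compactly supported in $B(0,a)$ and equal to $1$ on $B(0,a^2)$. Write $\chi(R)=\chi(x_R)$. For large $m$, the function $\eta=\chi(v-\hat f)$ is admissible for $\Lambda(M;f)$. With $[\cdot]_F$ the mean over the two cells at $F$,
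$$\nabla_F(\hat f+\eta)=[\chi]_F\nabla_Fv+(1-[\chi]_F)\nabla_F\hat f+\nabla_F\chi\,[v-\hat f]_F .$$

By (4) and (8), $m^{-d}$ times the sum of squares of the last term is at most
$$C_a\int_{B(0,a)}X^4\big(|\bar u-f|^2+\omega^2+X^2/m^2\big)\to0 .$$
By convexity and Lemma IV.2(c), the corresponding quantity for the sum of the first two terms is at most
$$m^{-d}\Psi(M;\xi)+C\int_{M\setminus B(0,a^3)}X^4\le b_1\,\xi\cdot r\xi+C\sqrt{1-a}+o(1).$$
Letting $a\to1$ gives $\Lambda_m/b_m\le\zeta\cdot r^{-1}\zeta+o_{\mathbb P}(1)$. Uniform integrability finishes (12). ∎

**Theorem IV.7 (Limit of the Spectrum).** *For the network of Definition III.1, let $r(y)$ and $\rho(y)$ belong to the Poisson tessellation (3). Put*
$$\mathcal Q(f)=\int_{\mathbb H}\nabla f\cdot r^{-1}\nabla f,\qquad \mu_k=\min_{\substack{\mathcal F\subset H^1(\mathbb H)\\ \dim\mathcal F=k}}\ \max_{0\ne f\in\mathcal F}\frac{\mathcal Q(f)}{2\int_{\mathbb H}\rho f^2}.$$
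*Then $0=\mu_1<\mu_2$, and $m^2\lambda_k(G_m)\to\mu_k$ in probability for every fixed $k$.*

*Proof.* The coefficients are measurable, as limits of measurable functions, and are bounded above and below. So the spectrum is discrete, and $\mu_2>0$ by the Poincaré inequality.

**Upper bound.** Given $\varepsilon>0$, choose a $k$-dimensional space $\mathcal F$ of functions smooth up to the boundary on which the quotient is at most $\mu_k+\varepsilon$. Consider the $f\in\mathcal F$ with $2\int\rho f^2=1$. By (11), (12) and Fatou's lemma for bounded functions, a large $T$ gives
$$\limsup_m\mathcal E(u_m^f)\le\mu_k+2\varepsilon .$$
By Lemma IV.4, $\|u_m^f\|_m\to1$. Both statements, and the choice of $T$, are uniform in $f$, because bounded families of quadratic forms on $\mathcal F$ are equicontinuous on its unit sphere. So for large $m$ the functions $u_m^f$ span a $k$-dimensional space. The min–max principle gives $\limsup m^2\lambda_k\le\mu_k+2\varepsilon$.

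**Lower bound.** Suppose $U_m\to f$ in $L^2$ with bounded energies. Use $v=mu_m$ in the definition of $\Psi(\mathbb H;g)$, for compactly supported $g$. By (9) and (14),
$$-2\int f\operatorname{div}g-\int g\cdot rg\le\liminf_m\mathcal E(u_m).$$
Taking the supremum over $g$ shows that $f\in H^1(\mathbb H)$ and
$$\mathcal Q(f)\le\liminf_m\mathcal E(u_m).\tag{16}$$

Take the first $k$ eigenfunctions $u_m^1,\dots,u_m^k$, orthonormal for $\|\cdot\|_m$, along a subsequence attaining $\liminf m^2\lambda_k$. Their energies are bounded, by the upper bound just proved. Their integrals are bounded because
$$\int|U|\le\|u\|_m\Big(m^d\sum_R\operatorname{vol}(R)^2\Big)^{1/2}\le C\|u\|_m .$$
By Lemma IV.4 and polarization, a further subsequence converges to functions $f^1,\dots,f^k$ that are orthonormal in $L^2(2\rho)$. Applying (16) to their linear combinations gives $\mu_k\le\liminf m^2\lambda_k$. ∎

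*Implication.* At initialization, the factor $1/\lambda_2$ in the bound proposed in [1, Theorem IV.2] is asymptotic to $m^2/\mu_2$. That factor cannot be treated as independent of the width.

**Corollary IV.8 (Depth and Width Are Interchangeable).** *Suppose the parameter law is Gaussian and all $\beta_\ell\to0$, as happens when all weights and biases are i.i.d. Let $n=Lm$. There is $\kappa_d>0$, depending only on $d$, such that the limits in probability of $n^2\lambda_1,n^2\lambda_2,\dots$ are*
$$\kappa_d\,j(j+d-1)\quad\text{with multiplicity }\binom{j+d-1}{d-1},\qquad j=0,1,2,\dots$$
*In particular, $n^2\lambda_2\to d\kappa_d$. Moreover, with $\nu$ uniform on $S^{d-1}$,*
$$\kappa_1=\frac{\pi^2}2,\qquad2\le\kappa_2\le4,\qquad\kappa_d\le\frac{\pi^2d}{2}\,(\mathbb E|\nu_1|)^2\le\frac{\pi^2}2 .$$

*Proof.* Every $p_\ell$ in (3) is the standard Gaussian density. So $P_y$ is isotropic and does not depend on $y$. The mean number of its hyperplanes crossing a unit segment is $L(2\pi)^{-1/2}(2/\pi)^{1/2}=L/\pi$.

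Let $r_1I$ and $\rho_1$ be the coefficients for $L=1$, and put $\kappa_d=1/(2\rho_1r_1)$. The tessellation for depth $L$ is the one for depth $1$ shrunk by the factor $L$. Hence $\rho=L^d\rho_1$ and $r=L^{2-d}r_1I$. So $L^2\mu_k$ is $\kappa_d$ times the $k$th Neumann eigenvalue of the hemisphere. The Neumann eigenfunctions are the spherical harmonics that are even in $x_{d+1}$, which gives the stated list.

For $L=1$, the surface density $\gamma=\langle|F|\rangle$ satisfies $\gamma\,\mathbb E|\nu_1|=1/\pi$. By isotropy, (13) becomes
$$\frac{d}{2\rho_1\langle|F|^2\rangle}\le\kappa_d\le\frac{d}{2\gamma^2}.$$
For $d=1$ the two sides agree. For $d=2$ we have $\gamma=1/2$. The facet lengths along each line are then exponential with a common mean, so $\rho_1\langle|F|^2\rangle=2\gamma^2$. ∎

*Interpretation.* To leading order, the low eigenvalues of a Gaussian RTG depend on the hidden layers only through the total number of neurons.

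*Usefulness.* Spectral gaps of different Gaussian architectures should be compared after multiplying by $n^2$. For planar inputs, the limit of $n^2\lambda_2$ at initialization is a single number in $[4,8]$, whatever the depth.

## V. Conclusion

For every fixed dimension and depth, the RTG of a wide random network has Cheeger constant $\Theta(1/m)$. Its low eigenvalues, multiplied by $m^2$, converge to those of an elliptic operator on the hemisphere. These results replace the expander claim of [1].

We do not obtain a rate of convergence or a closed form for $\kappa_d$ when $d\ge2$. Trained networks, parameter laws that are not symmetric and log-concave, and depth or dimension growing with $m$ are outside the scope of the proofs.
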